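# ON THE OPTIMAL RATE FOR COMPUTING THE DISTANCE BETWEEN TWO ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix-vector products are needed to compute the distance between two ellipsoids with nonempty interiors. We assume exact arithmetic, a known point in each ellipsoid, and known bounds on the spectrum of each matrix $A_i$, with ratio $\kappa_i\ge2$. A ball algorithm finds feasible points that are optimal to within $\varepsilon$ times the size of the larger ellipsoid. For $i=1$ and $i=2$ in the same run, it uses $h_i^{-1}\log(1/\varepsilon)+O(\sqrt{\kappa_i}\log\max\{\kappa_1,\kappa_2\})$ products with $A_i$, where $h_i=2\log\frac{\sqrt{\kappa_i}+1}{\sqrt{\kappa_i}-1}$. The bound covers disjoint, touching, and overlapping ellipsoids of any relative size. In high dimension, no deterministic method improves either leading constant in the worst case.

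**Key words.** distance, ellipsoid, ball approximation, acceleration, matrix-vector complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

The subject of this paper is the problem

$$
d:=\min\{\|x_2-x_1\| : x_1\in E_1,\ x_2\in E_2\},\tag{1.1}
$$

where $E_i=\{x\in R^n:q_i(x)\le0\}$ and $q_i(x)=\frac12x^TA_ix+b_i^Tx+\alpha_i$, with $A_i$ symmetric. Throughout, both ellipsoids have nonempty interiors, one point of each is given, and numbers $\mu_i,L_i$ are known such that

$$
0\prec\mu_iI\preceq A_i\preceq L_iI,\qquad \kappa_i:=L_i/\mu_i\ge2 .
$$

The last inequality can always be arranged by enlarging $L_i$. Arithmetic is exact, and $A_i$ is accessed only through products with vectors. Put

$$
\kappa=\max\{\kappa_1,\kappa_2\},\qquad \rho_i=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1},\qquad h_i=2\log\frac1{\rho_i}\in\Big[\frac4{\sqrt{\kappa_i}},\frac5{\sqrt{\kappa_i}}\Big].
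$$

Let $a_i$ be the center of $E_i$, let $m_i=-q_i(a_i)$, and let $D=\max_i\sqrt{2m_i/\mu_i}$. If each $\mu_i$ is the least eigenvalue of $A_i$, then $D$ is the longest semiaxis of the two ellipsoids.

Lin and Han [11] solve (1.1) by repeatedly replacing each ellipsoid with an inscribed ball. Their main theorem [11, Theorem 4.2] establishes convergence but gives no rate. They report slow progress for small, thin, distant ellipsoids, and they ask for an acceleration in which the balls need not be inscribed.

We give such an acceleration and show that its rate is optimal. For $0<\varepsilon\le1/2$, we find $x_i\in E_i$ with $\|x_2-x_1\|\le d+\varepsilon D$ using at most

$$
\frac{\log(1/\varepsilon)}{h_i}+O\big(\sqrt{\kappa_i}\,\log\min\{\kappa,1/\varepsilon\}\big)\tag{1.2}
$$

products with $A_i$, for both $i$ at once (Theorem 4.5). The implied constant is absolute. Conversely, in high dimension every deterministic method needs $h_i^{-1}\log(1/(8\varepsilon))$ products with $A_i$ in the worst case, even if the other ellipsoid is a known ball (Theorem 5.1). Thus each matrix is used at its own conjugate gradient rate, however ill conditioned the other one is. In contrast, the algorithm of [11] can take order $\kappa\log(1/\varepsilon)$ iterations (section 3).

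Several lines of earlier work are related. Dai [4] proved linear convergence of ball methods for projection on one ellipsoid. Carmon and Duchi [3] gave sharp Krylov rates for the trust region problem, which involves one matrix. The later methods for two ellipsoids in [5, 8] use factorizations or dense eigenvalue computations.

Among general first-order methods, those of Xu [20] and Usmanova et al. [19] search over a few multipliers by cutting planes, at the price of extra powers of $\log(1/\varepsilon)$. Accelerated linear rates are known for strongly convex objectives with smooth constraints [21] and for smooth, strongly convex sets [12], with constants depending on multipliers or on the geometry. Separate counts for two smooth terms or blocks are known up to constant factors [9, 10]. An exactly optimal method for composite problems with one smooth, strongly convex term is given in [18]. To our knowledge, these results give neither leading constant in (1.2) for problem (1.1).

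Section 2 states the algorithm, and section 3 relates optimality to inscribed balls. Section 4 proves the upper bound and section 5 the lower bound. Section 6 contains closing remarks. The local estimate on which the exact rate depends is proved in the appendix.

## 2. The algorithm.

We write $\|x\|_H^2=x^THx$, and we drop the index $i$ when only one ellipsoid is involved. Recall that $k$ conjugate gradient steps for a system with matrix $A$ reduce the $A$-norm of the error by a factor of at most $2\rho^k$.

We begin with a normalization. From the given point of $E_i$, $O(\sqrt{\kappa_i})$ conjugate gradient steps yield a point $o_i$ with $q_i(o_i)\le-m_i/2$. Divide $q_i$ by $|q_i(o_i)|$, and then rescale $R^n$ so that $\min_i\mu_i=1$. With $\ell_i=\mu_i^{-1/2}$ we now have

$$
q_i(o_i)=-1,\qquad 1\le m_i\le2,\qquad \max_i\ell_i=1,\qquad D\ge1,\tag{2.1}
$$

and $E_i$ lies within distance $2\ell_i$ of $a_i$. We use this normalization everywhere except in section 5 and in the example of section 3.

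For any $x$, define the *inner ball*

$$
B(x)=\Big\{z:\ q(x)+\nabla q(x)^T(z-x)+\frac L2\|z-x\|^2\le0\Big\}.
$$

The function in braces equals $q(z)+\frac12\|z-x\|^2_{LI-A}$. Hence $B(x)$ is a ball, possibly empty, contained in $E$. For $x$ on the boundary it is the ball of [11] with stepsize $1/L$; for other $x$ it is the ball of [1].

The basic iteration uses larger balls, whose centers carry the momentum of Polyak's heavy-ball method [17]. Its parameters for one ellipsoid are

$$
\beta=\rho^2=e^{-h},\qquad \gamma=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad \tau=\frac\gamma{1-\beta}=\frac1{\sqrt{\mu L}} .
$$

The two ellipsoids are updated on different clocks. We introduce a time variable $t$ and update $E_i$ at the multiples of $h_i$, written $t_k=kh$.

**Algorithm 1.**

*Initiation.* For each ellipsoid take a point $x^0$ and put $x^{-1}=x^0$.

*General steps.*

1. At time $t_k$, compute $Ax^k$. During $[t_k,t_{k+1})$, represent the ellipsoid by a ball with radius $r^k$ and center
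$$c^k=x^k-\tau\nabla q(x^k)+\frac{2\beta}{1-\beta}(x^k-x^{k-1}).$$
2. At each time $t$, the two current balls determine a vector $w(t)$. Put $u_1=w$, $u_2=-w$, and $v_i=c_i+r_iu_i$.
3. At time $t_{k+1}$, let $\bar v^k$ be the mean of $v(t)$ over $[t_k,t_{k+1})$ with weight $e^t$, and put
$$x^{k+1}=\beta x^{k-1}+(1-\beta)\bar v^k.$$

The radii and the vector $w$ are chosen by one of two rules. The *fixed rule* with multipliers $\lambda_1,\lambda_2>0$ is

$$
r_i=\frac{\tau_i}{\lambda_i},\qquad w=\frac{c_2-c_1}{\max\{\|c_2-c_1\|,\ r_1+r_2\}} .
$$

The *tangent rule* makes each ball touch the linearized boundary:

$$
r^k=\frac{\nabla q(x^k)^T(x^k-c^k)-q(x^k)}{\|\nabla q(x^k)\|},\qquad w=\frac{c_2-c_1}{\|c_2-c_1\|}.
$$

All functions of $t$ are piecewise constant, so the means are finite sums. An update costs one product and $O(n)$ other operations.

The fixed rule serves to minimize the Lagrangian. For $x=(x_1,x_2)$ write

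$$
\Phi(x,\lambda)=\|x_2-x_1\|+\lambda_1q_1(x_1)+\lambda_2q_2(x_2),\qquad \psi(\lambda)=\min_x\Phi(x,\lambda)\le d .
$$

A *sweep from $x^0$ at $\lambda$* runs Algorithm 1 with the fixed rule up to time $7$ and returns

$$\tilde x_i=\frac1{e^7-1}\int_0^7e^tv_i(t)\,dt .$$

In a sweep, the parameters are computed from the wider spectral bounds $\mu_i'=\mu_i/2$ and $L_i'=\mu_i'\coth^2(h_i'/4)\ge L_i$, where $h_i'=1/\lceil\sqrt{\kappa_i}\rceil$. The clock period is then $h_i'$, so a sweep costs $O(\sqrt{\kappa_i})$ products with $A_i$.

The next algorithm searches for the multipliers by the center of gravity method. Cutting planes in the multiplier space are also used in [19, 20]. Here each cut needs only one sweep.

**Algorithm 2** (tolerance $0<\eta\le1$).

*Initiation.* Put $\Lambda=[\eta,4]^2$, $X=\{(o_1,o_2)\}$, and $\zeta=\|o_2-o_1\|-21/\eta$.

*General steps.* Let $\Psi(\lambda)=\min_{x\in X}\Phi(x,\lambda)$, $U=\max_\Lambda\Psi$, and $\Delta=U-\zeta$. While $\Delta>\eta$, repeat the following.

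1. Find the centroid $(\bar\lambda,\bar s)$ of the polytope $K=\{(\lambda,s):\lambda\in\Lambda,\ \zeta\le s\le\Psi(\lambda)\}\subset R^3$.
2. Compute $\tilde x$ by a sweep at $\bar\lambda$ from a pair in $X$ that attains $\Psi(\bar\lambda)$.
3. If $\Phi(\tilde x,\bar\lambda)\le\bar s$, add $\tilde x$ to $X$. Otherwise increase $\zeta$ by $\Delta/7$.

*Termination.* By linear programming duality, find convex weights $\omega_x$ with $\sum_{x\in X}\omega_x\Phi(x,\lambda)\le U$ for all $\lambda\in\Lambda$. Put $\bar x=\sum\omega_xx$ and $p_i=\max\{q_i(\bar x_i),0\}$. Return $x_i=(\bar x_i+p_io_i)/(1+p_i)$.

The final algorithm uses this search only to reach a fixed accuracy. To *test* a pair $(x_1,x_2)$ means to check whether $B_1(x_1)$ and $B_2(x_2)$ meet and, if so, to stop and return a common point as both outputs. Let $\theta=\kappa^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

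**Algorithm 3** (tolerance $\varepsilon$).

*Initiation.* Run Algorithm 2 with $\eta=\theta^{10}$, and test its output $(x_1,x_2)$. Choose $j$ with $\ell_j=1$, and put $u_j^0=-u^0_{3-j}=\nabla q_j(x_j)/\|\nabla q_j(x_j)\|$. For each ellipsoid, use conjugate gradients, started at $o$ and at $0$, to find $\tilde a$ and $z$ with

$$\|\tilde a-a\|_A\le\theta^5,\qquad \|z-A^{-1}u^0\|_A\le\theta^5\|A^{-1}u^0\|_A .$$

Put $x^0=\tilde a+\sqrt{-2q(\tilde a)}\,z/\|z\|_A$.

*General steps.* Run Algorithm 1 with the tangent rule up to time $\log(1/\varepsilon)$. Test the two current iterates at time $0$ and after every update.

*Termination.* For each ellipsoid, form from its last two iterates

$$
x^\pm=\frac{x^k\pm\rho x^{k-1}}{1\pm\rho},\qquad \hat x=\frac{(A-\mu I)x^++(LI-A)x^-}{L-\mu}.
$$

Return a closest pair of points of $B_1(\hat x_1)$ and $B_2(\hat x_2)$.

## 3. Optimality conditions via inner balls.

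To treat all relative positions together, we use the signed distance

$$
\delta=\max_{\|w\|=1}\ \min\{w^T(x_2-x_1):x_1\in E_1,\ x_2\in E_2\}.
$$

By separation, $d=\max\{0,\delta\}$, and $\delta<0$ exactly when the interiors meet. Fix a maximizer $w^*$, and put $u_1^*=w^*$ and $u_2^*=-w^*$. The boundary point of $E_i$ with outer normal $u_i^*$ is

$$
x_i^*=a_i+\sqrt{2m_i}\,\frac{A_i^{-1}u_i^*}{\|A_i^{-1}u_i^*\|_{A_i}} .\tag{3.1}
$$

The function maximized in the definition of $\delta$ is smooth for $w\ne0$, and its gradient at $w^*$ is $x_2^*-x_1^*$. This gradient must be parallel to $w^*$. Together with (3.1) and (2.1), this gives

$$
x_2^*-x_1^*=\delta w^*,\qquad \nabla q_i(x_i^*)=\frac{u_i^*}{\lambda_i^*},\qquad \frac{\ell_i}{\sqrt{2m_i\kappa_i}}\le\lambda_i^*\le\ell_i .\tag{3.2}
$$

The first lemma is a signed form of the zero-angle case of [11, Theorem 3.3].

LEMMA 3.1. *If $x_i\in E_i$ for $i=1,2$, then*

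$$\sum_i\frac{\lambda_i^*\mu_i}2\|x_i-x_i^*\|^2\le\|x_2-x_1\|-\delta .$$

*Proof.* We have $0\ge\lambda_i^*q_i(x_i)\ge u_i^{*T}(x_i-x_i^*)+\frac12\lambda_i^*\mu_i\|x_i-x_i^*\|^2$. Add these two inequalities and use (3.2). □

LEMMA 3.2. *If $x_i\in E_i$ for $i=1,2$, then the distance between $B_1(x_1)$ and $B_2(x_2)$ is at most*

$$\max\{0,\ (1-1/\kappa)\|x_2-x_1\|+\delta/\kappa\}.$$

*Proof.* Let $s=1/\kappa$ and $z\in E$. Since $Ls\le\mu$,

$$q(x)+s\nabla q(x)^T(z-x)+\tfrac12Ls^2\|z-x\|^2\le(1-s)q(x)+sq(z)\le0 .$$

Thus $B(x)\supset(1-s)x+sE$. Suppose the balls are disjoint, and let $w$ be the unit vector from the first center toward the second. Their distance is the minimum of $w^T(z_2-z_1)$ over the two balls. By the inclusion, this is at most $(1-s)w^T(x_2-x_1)+s\delta$. □

COROLLARY 3.3. *In the algorithm of* [11] *with stepsizes $1/L_i$, each iteration either stops or multiplies $\|x_2-x_1\|-\delta$ by at most $1-1/\kappa$. In particular, the algorithm terminates if $\delta<0$.*

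*Proof.* That algorithm intersects the segment joining the centers of $B_1(x_1)$ and $B_2(x_2)$ with the two boundaries. It stops if the balls meet. If it continues, the new points are no farther apart than the balls, and Lemma 3.2 applies. □

The order $\kappa$ cannot be improved for that algorithm. Take $E_1=\{z\in R^2:z_1^2+\kappa z_2^2\le1\}$ and $E_2=E_1+(0,2)$. Start from the interior points $(\xi,0)$ and $(\xi,2)$, with $0<\xi<1$. Each iteration replaces $\xi$ by $(1-1/\kappa)\xi$, and the error in the distance is at least $\xi^2/\sqrt\kappa$.

The last lemma of this section requires no feasibility.

LEMMA 3.4. *Suppose that $\delta\ge-1/(3\kappa)$ and $\|x_i-x_i^*\|\le\ell_i/(3\kappa)$ for $i=1,2$. Then $B_1(x_1)$ and $B_2(x_2)$ are nonempty, and their distance is at most*

$$\max\Big\{0,\ \delta+2\kappa\sum_i\|x_i-x_i^*\|^2/\ell_i\Big\}.$$

*Proof.* Let $y=x-x^*$ and $z=x^*-su^*$. By (3.2), $\lambda^*L\le\kappa/\ell$, and so

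$$
\lambda^*\Big(q(z)+\tfrac12\|z-x\|_{LI-A}^2\Big)\le-s+\frac\kappa\ell\Big(\tfrac32s^2+\|y\|^2\Big).
$$

Hence $z\in B(x)$ for all $s$ in the nonempty interval $[2\kappa\|y\|^2/\ell,\ \ell/(3\kappa)]$. The two points obtained in this way differ by $(\delta+s_1+s_2)w^*$. At the right endpoints of the intervals, $\delta+s_1+s_2\ge0$. So either the left endpoints give the stated bound, or some choice makes the two points coincide. □

## 4. Convergence analysis.

The analysis rests on an energy inequality for one ellipsoid that holds whatever the other ellipsoid does. The energy is of the Störmer–Verlet type, which has been used for the heavy-ball method in [16]. Coupling two systems through their energy exchange is the passivity principle of control theory; compare [15].

Fix one ellipsoid and an arbitrary reference point $x^\circ$. Put $g^\circ=\nabla q(x^\circ)$, $c^\circ=x^\circ-\tau g^\circ$, and $y^k=x^k-x^\circ$. For $t\in[t_k,t_{k+1})$ put $g(t)=r^ku(t)/\tau$. Define

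$$
V^k=\frac1{4\rho}\Big(\|y^k+\rho y^{k-1}\|^2_{A-\mu I}+\|y^k-\rho y^{k-1}\|^2_{LI-A}\Big),
$$

$$
S(T)=V^0+\int_0^Te^t\,(g(t)-g^\circ)^T(v(t)-x^\circ)\,dt .
$$

LEMMA 4.1. *For any choice of the radii and of $w(t)$ in Algorithm* 1*, we have $V^0=\|y^0\|_A^2$ and*

$$
e^{t_k}V^k\le S(t_k),\qquad S(T)\ge0\quad\text{for all }T\ge0,\tag{4.1}
$$

$$
\|y^k\|\le\rho\|y^{k-1}\|+\sqrt{\gamma V^k},\qquad \|c^k-c^\circ\|^2\le\frac{4\tau\beta}{1-\beta}V^k .\tag{4.2}
$$

*Proof.* Let $M=(1+\beta)I-\gamma A$. Since $\gamma\mu=(1-\rho)^2$ and $\gamma L=(1+\rho)^2$, we have $2\rho I-M=\gamma(A-\mu I)$ and $2\rho I+M=\gamma(LI-A)$. Therefore $\|M\|\le2\rho$ and

$$
\gamma V^k=\|y^k\|^2+\beta\|y^{k-1}\|^2-(y^k)^TMy^{k-1}.
$$

This gives the value of $V^0$. Completing the square in two ways shows that $\gamma V^k$ is at least $\|y^k-\frac12My^{k-1}\|^2$ and at least $\|My^k-2\beta y^{k-1}\|^2/(4\beta)$. Also,

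$$
(1-\beta)(c^k-c^\circ)=My^k-2\beta y^{k-1}.\tag{4.3}
$$

Both inequalities in (4.2) follow.

On $[t_k,t_{k+1})$ the integrand of $S$ is $e^tf(g(t))$, where

$$f(g)=(g-g^\circ)^T\big(c^k-c^\circ+\tau(g-g^\circ)\big)$$

is convex. Let $\bar g$ be the weighted mean of $g(t)$ on this interval. Step 3 of Algorithm 1 and (4.3) give

$$
y^{k+1}-\beta y^{k-1}=(1-\beta)(\bar v^k-x^\circ),\qquad y^{k+1}+\beta y^{k-1}-My^k=\gamma(\bar g-g^\circ).
$$

The inner product of these two equations is $V^{k+1}-\beta V^k=(1-\beta)f(\bar g)$, after division by $\gamma$. By Jensen's inequality,

$$
e^{t_{k+1}}V^{k+1}-e^{t_k}V^k=(e^{t_{k+1}}-e^{t_k})f(\bar g)\le S(t_{k+1})-S(t_k).
$$

Summation proves the first part of (4.1).

Finally, (4.2) gives $f\ge-\|c^k-c^\circ\|^2/(4\tau)\ge-\beta V^k/(1-\beta)$. The integral of $e^t$ over $[t_k,t_{k+1})$ is $e^{t_k}(1-\beta)/\beta$. Hence $S(T)\ge S(t_k)-e^{t_k}V^k\ge0$ for $T$ in this interval. □

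The inequality $S(T)\ge0$ between updates is what allows the two clocks to differ.

LEMMA 4.2. *A sweep from $x^0$ at $\lambda$ satisfies*

$$\Phi(\tilde x,\lambda)-\psi(\lambda)\le\tfrac18\big(\Phi(x^0,\lambda)-\psi(\lambda)\big).$$

*Proof.* In this proof $\rho,\beta,h$, and $V^k$ refer to the parameters of the sweep. Let $\Gamma=\Phi(x^0,\lambda)-\psi(\lambda)$, and take the minimizer $x^\circ$ of $\Phi(\cdot,\lambda)$ as the reference pair. Put $p^\circ=x_2^\circ-x_1^\circ$. There is a subgradient $w^\circ$ of the norm at $p^\circ$ with $\lambda_1g_1^\circ=w^\circ=-\lambda_2g_2^\circ$. With $G(p)=\|p\|-w^{\circ T}p\ge0$,

$$
\Phi(x,\lambda)-\psi(\lambda)=G(x_2-x_1)+\frac12\sum_i\lambda_i\|x_i-x_i^\circ\|_{A_i}^2 .\tag{4.4}
$$

Under the fixed rule, $\lambda_ig_i=u_i$, and $w$ is a subgradient of the norm at $p=v_2-v_1$. Thus

$$
\sum_i\lambda_i(g_i-g_i^\circ)^T(v_i-x_i^\circ)=-(w-w^\circ)^T(p-p^\circ)\le-G(p).
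$$

Consequently, for $T\le7$,

$$
\sum_i\lambda_iS_i(T)+\int_0^Te^tG(p(t))\,dt\le\sum_i\lambda_iV_i^0\le2\Gamma ,
$$

and each term on the left is nonnegative. By convexity, $G(\tilde x_2-\tilde x_1)\le2\Gamma/(e^7-1)$.

Now fix one ellipsoid and let $\bar y^k=(y^k+\rho y^{k-1})/(1+\rho)$. Since $A-\mu'I\succeq A/2$, we have $\|\bar y^k\|_A^2\le2V^k$. By (4.1), $\|\bar y^k\|_A\le H\rho^k$ with $H=2\sqrt{\Gamma/\lambda_i}$. Moreover, $(1-\rho)(\bar v^k-x^\circ)=\bar y^{k+1}-\rho\bar y^k$. With the integer $N=7/h$, summation by parts gives

$$
\begin{aligned}
(e^7-1)(\tilde x-x^\circ)&=(1+\rho)\sum_{k<N}\beta^{-k-1}(\bar y^{k+1}-\rho\bar y^k)\\
&=(1+\rho)\Big(\beta^{-N}\bar y^N-\bar y^0-(\rho^{-1}-1)\sum_{k<N}\beta^{-k}\bar y^k\Big).
\end{aligned}
$$

The $A$-norm of the last expression is at most $4H\rho^{-N}=4He^{7/2}$. By (4.4), the new gap is at most

$$\Big(\frac2{e^7-1}+\frac{64e^7}{(e^7-1)^2}\Big)\Gamma\le\frac\Gamma8 .\qquad\square$$

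We need two classical facts about the centroid of a convex body in $R^3$. Every closed half-space containing it contains at least $27/64$ of the volume [7]. Its distance from any supporting plane is at least one quarter of the width of the body perpendicular to that plane [2].

LEMMA 4.3. *Algorithm* 2 *performs $O(\log(2/\eta))$ sweeps and returns $x_i\in E_i$ with $\|x_2-x_1\|\le d+5\eta$.*

*Proof.* Let $\zeta_0$ and $\Delta_0$ be the initial values. Clearly $\Delta_0\le21/\eta$. For $\lambda\in\Lambda$, the triangle inequality and (2.1) give

$$
\psi(\lambda)\ge\|a_2-a_1\|-\sum_i\Big(\frac1{2\lambda_i\mu_i}+\lambda_im_i\Big)\ge\|o_2-o_1\|-20-\frac1\eta\ge\zeta_0 .
$$

We show that each round preserves $\zeta\le\max_\Lambda\psi$ and multiplies the volume of $K$ by at most $6/7$.

If $\tilde x$ is added to $X$, then $K$ loses, up to a null set, its part in the half-space $s\ge\Phi(\tilde x,\lambda)$. This half-space contains the centroid, so the volume is multiplied by at most $37/64$. Otherwise, Lemma 4.2 gives

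$$
\zeta+\Delta/4\le\bar s<\Phi(\tilde x,\bar\lambda)\le\tfrac78\psi(\bar\lambda)+\tfrac18(\zeta+\Delta).
$$

Thus $\psi(\bar\lambda)>\zeta+\Delta/7$, which justifies the increase of $\zeta$. The horizontal sections of $K$ shrink as $s$ increases, so this step removes at least $1/7$ of the volume.

The function $\Psi$ is concave and satisfies $\Psi\ge\psi\ge\zeta_0$ on $\Lambda$. Consider the pyramid with base $\Lambda\times\{\zeta_0\}$ and apex at a highest point of $K$. Its part above level $\zeta$ lies in $K$, so $K$ has volume at least $|\Lambda|\Delta^3/(3\Delta_0^2)$. The initial volume is at most $|\Lambda|\Delta_0$. After $j$ rounds, therefore, $\Delta^3\le3\Delta_0^3(6/7)^j$. This proves the bound on the number of sweeps.

At termination, convexity gives $\Phi(\bar x,\lambda)\le U\le d+\eta$ for all $\lambda\in\Lambda$. Choose $\lambda_i=4$ if $p_i>0$, and $\lambda_i=\eta$ otherwise. Since $q_i\ge-2$,

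$$\|\bar x_2-\bar x_1\|+4p_1+4p_2\le d+5\eta .$$

Convexity and $q_i(o_i)=-1$ give $q_i(x_i)\le0$. Finally, $\|\bar x_i-x_i\|=p_i\|x_i-o_i\|\le4p_i$, and the result follows. □

From now on, $X\lesssim Y$ means that $X\le\kappa^CY$ for an absolute constant $C$ independent of $C_0$. We write $X\asymp Y$ if this holds in both directions. Since $\kappa\ge2$, absolute factors are absorbed. We have $h_i<4$ and

$$
h_i\asymp1-\rho_i\asymp1-\beta_i\asymp1,\qquad \gamma_i\asymp\tau_i\asymp\ell_i^2,\qquad \lambda_i^*\asymp\ell_i ,
$$

and all eigenvalues of $A_i$ are $\asymp\ell_i^{-2}$.

The next lemma says that the tangent rule keeps the full rate $e^{-t}$, although it does not know the multipliers. Its proof is in the appendix.

LEMMA 4.4. *Let $C_0$ be sufficiently large. Suppose that $\delta\ge-\theta^3$ and $\|x_i^0-x_i^*\|\le\theta^4\ell_i$ for $i=1,2$. Then the general steps of Algorithm* 3 *are well defined. With reference points $x_i^*$, all their iterates satisfy*

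$$\ell_iV_i^k\lesssim\theta^8e^{-kh_i},\qquad V_i^k\lesssim\theta^7 .$$

We can now prove the main result.

THEOREM 4.5. *There is an absolute constant $C$ such that, under the assumptions of section* 1*, the following hold in every dimension and for every $0<\varepsilon\le1/2$. The counts hold for $i=1$ and $i=2$ simultaneously.*

(1) *Algorithm* 2 *with $\eta=\varepsilon/5$ returns $x_i\in E_i$ with $\|x_2-x_1\|\le d+\varepsilon D$. It uses at most $C\sqrt{\kappa_i}\log(1/\varepsilon)$ products with $A_i$.*

(2) *Algorithm* 3 *returns $x_i\in E_i$ with*

$$\|x_2-x_1\|\le\max\{0,\ \delta+\varepsilon D\}.$$

*It uses at most*

$$\frac{\log(1/\varepsilon)}{h_i}+C\sqrt{\kappa_i}\log\kappa$$

*products with $A_i$. In particular, it returns a point of $E_1\cap E_2$ if $\delta\le-\varepsilon D$.*

(3) *If the interiors of $E_1$ and $E_2$ are disjoint, then $(x_1^*,x_2^*)$ is the unique closest pair, and the output of either algorithm satisfies $\|x_i-x_i^*\|^2\le2\sqrt{\kappa_i}\,\varepsilon D^2$.*

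*Proof.* Part (1) follows from Lemma 4.3 and $D\ge1$.

For part (2), a successful test gives a correct answer, so suppose that all tests fail. The output of Algorithm 2 satisfies $\|x_2-x_1\|\le d+5\eta$, with $\eta=\theta^{10}$. If $\delta<0$, then $d=0$, and Lemma 3.2 forces $\delta>-5\kappa\eta$. In every case, therefore, $\delta\ge-\theta^3$ and $\|x_2-x_1\|-\delta\lesssim\theta^{10}$.

Since $\ell_j=1$, Lemma 3.1 yields $\|x_j-x_j^*\|\lesssim\theta^5$. We will repeatedly use the inequality

$$
\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\|z'\|},\tag{4.5}
$$

which is valid in any norm. It shows that $\|u_i^0-u_i^*\|\lesssim\theta^5$. Hence, for each ellipsoid,

$$\|z-A^{-1}u^*\|_A\lesssim\theta^5\|A^{-1}u^*\|_A,\qquad -2q(\tilde a)=2m-\|\tilde a-a\|_A^2 .$$

Comparing the definition of $x^0$ with (3.1), and using (4.5) in the $A$-norm, we obtain $\|x^0-x^*\|_A\lesssim\theta^5$. For large $C_0$ this implies $\|x_i^0-x_i^*\|\le\theta^4\ell_i$, and Lemma 4.4 applies.

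Since $L-\mu\ge\mu$, the definitions of $\hat x$ and $V^k$ give

$$
\|\hat x-x^*\|\le\frac{\|x^+-x^*\|_{A-\mu I}+\|x^--x^*\|_{LI-A}}{\sqrt{L-\mu}}\lesssim\ell\sqrt{V^k}.
$$

The last update of each ellipsoid occurs after time $\log(1/\varepsilon)-4$. By Lemma 4.4,

$$\|\hat x_i-x_i^*\|\lesssim\theta^{7/2}\ell_i,\qquad \sum_i\|\hat x_i-x_i^*\|^2/\ell_i\lesssim\theta^8\varepsilon .$$

For large $C_0$, Lemma 3.4 shows that the final inner balls are nonempty and have distance at most $\max\{0,\delta+\varepsilon\}$. This proves the accuracy claim.

The normalization and the initiation use $O(\sqrt{\kappa_i}\log\kappa)$ products with $A_i$. The general steps use at most $h_i^{-1}\log(1/\varepsilon)+1$, because the tests reuse the computed gradients. The termination uses $O(1)$.

In part (3) we have $\delta=d$. Both claims follow from Lemma 3.1, since (3.2) gives $\lambda_i^*\mu_i\ge1/(\sqrt{\kappa_i}D)$. □

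Using Algorithm 2 when $1/\varepsilon\le\kappa$, and Algorithm 3 otherwise, gives (1.2).

## 5. Lower bounds.

We show that neither leading constant can be reduced, even for a method that only estimates $d$ or only decides whether the ellipsoids meet. The argument adapts the resisting oracle for linear equations; see Nemirovsky [14].

THEOREM 5.1. *Fix $\kappa_1,\kappa_2\ge2$, an index $i$, and integers $N\ge0$ and $n\ge2N+1$. Consider a deterministic method that makes at most $N$ products with $A_i$ and is given all other data explicitly.*

(1) *If it estimates $d$ to within $\varepsilon D$ on every instance, then $\varepsilon\ge e^{-Nh_i}/8$.*

(2) *If it correctly decides whether $E_1\cap E_2=\emptyset$ whenever $|\delta|\ge\varepsilon D$, then*

$$\varepsilon>\frac{e^{-Nh_i}}{22(2N+3)\sqrt{\kappa_i}}.$$

*Both statements hold even if the other ellipsoid is always a ball.*

*Proof.* Take $i=1$, $\mu_1=1$, and $L_1=\kappa_1$, and write $\beta=e^{-h_1}$. By a theorem of Chebyshev [13, section 4.3], the best uniform approximation of $1/\xi$ on $[1,\kappa_1]$ by polynomials of degree at most $2N$ has error $(\kappa_1-1)\beta^N/(2\kappa_1)$. The error attains this value with alternating signs at $2N+2$ points $\xi_l$.

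The divided difference at these points has weights of alternating sign, and it annihilates polynomials of degree at most $2N$. A suitable multiple of it is therefore $\pi_+-\pi_-$, where $\pi_\pm$ are probability measures with $N+1$ atoms each and with equal moments through degree $2N$. Put

$$W(t)=\int\frac{d(\pi_+-\pi_-)}{\xi+t}.$$

Alternation, with the proper choice of sign, and the formula for the divided difference of $1/(\xi+t)$ give

$$
W(0)=\Big(1-\frac1{\kappa_1}\Big)\beta^N\ge\frac{\beta^N}2,\qquad W(t)=W(0)\prod_l\frac{\xi_l}{\xi_l+t}\ge\frac{W(0)}{(1+t)^{2N+2}}\tag{5.1}
$$

for $t\ge0$.

Let $J_\pm$ be the Jacobi matrices of $\pi_\pm$; see [6]. They are symmetric tridiagonal matrices of order $N+1$ whose spectral measures at the first coordinate vector are $\pi_\pm$. Their first $N$ columns are determined by the moments through degree $2N$, and so these columns coincide.

Fix a unit vector $f_1$. Let $E_1=\{x:x^TAx\le1\}$, and let $E_2$ be a ball centered at $Rf_1$, with $A_2=I$ and $\mu_2=1$. The given points are the two centers. The matrix $A$ will be one of

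$$A_\pm=I+F(J_\pm-I)F^T,\qquad F=[f_1,\dots,f_{N+1}],$$

where $F$ has orthonormal columns, chosen as follows. When the method presents its $k$th vector $z_k$, choose $f_{k+1}$ orthogonal to $f_1,\dots,f_k,z_1,\dots,z_k$. This is possible since $n>2N$. Then $A_\pm z_k$ depends only on $z_k$, on $f_1,\dots,f_{k+1}$, and on the first $k$ columns of $J_\pm$. If the method stops early, complete $F$ using zero queries.

The method thus receives the same answers, and gives the same output, for $A_+$ and $A_-$. Let $d_\pm$ be the distances from $Rf_1$ to the two versions of $E_1$. They depend only on $R$ and $\pi_\pm$.

For part (1), give $E_2$ radius $1$ and let $R\ge3$. Then $D=1$ and $d=d_\pm-1$. The maximum of $f_1^Tx$ on $E_1$ is $s_\pm=(\int\xi^{-1}d\pi_\pm)^{1/2}\le1$. Since $E_1$ lies in the unit ball,

$$R-s_\pm\le d_\pm\le\sqrt{(R-s_\pm)^2+1}\le R-s_\pm+1/R .$$

By (5.1), $s_+-s_-\ge\beta^N/4$. Therefore $2\varepsilon\ge\beta^N/4-1/R$, and we let $R\to\infty$.

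For part (2), take $R=(2N+3)\sqrt{\kappa_1}$. Lagrangian duality gives

$$
d_\pm^2=\max_{\lambda\ge0}\Big(R^2-R^2\int\frac{d\pi_\pm}{1+\lambda\xi}-\lambda\Big).
$$

The maximizer for $\pi_+$ satisfies $R^2\int\xi(1+\lambda\xi)^{-2}d\pi_+=1$. The integrand lies between $\kappa_1^{-1}(1+\lambda)^{-2}$ and $\lambda^{-2}$, so $2N+2\le\lambda\le R$. Using the same $\lambda$ for $\pi_-$, we find from (5.1) that

$$d_-^2-d_+^2\ge\frac{R^2}\lambda W(1/\lambda)\ge\frac{R\beta^N}{2e}.$$

Since $d_\pm\le R$, it follows that $d_--d_+\ge\beta^N/(4e)$. Give $E_2$ the radius $(d_++d_-)/2$. One instance is then disjoint and the other overlapping, and both have $|\delta|\ge\beta^N/(8e)$ and $D\le R$. The method fails on one of them unless $\varepsilon>\beta^N/(8eR)$. □

## 6. Discussion.

In high dimension, Theorems 4.5 and 5.1 determine the deterministic worst-case number of products with each matrix to within an absolute factor for all $\varepsilon\le1/64$. For fixed $\kappa_1,\kappa_2$, they determine it to within a factor $1+o(1)$ as $\varepsilon\to0$. The same leading constants govern the intersection test with margin $\varepsilon D$. There is no tradeoff between the two leading constants, so if a product with $A_i$ costs $\omega_i$, one algorithm attains the leading cost $(\omega_1/h_1+\omega_2/h_2)\log(1/\varepsilon)$.

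Algorithm 3 needs no factorization and stores $O(\log\kappa)$ vectors. Apart from the products, it uses $O(n)$ operations per product and a number of scalar operations polynomial in $\log\kappa$.

Unlike the method of [11], it needs lower bounds on the spectra. We have not evaluated $C_0$, studied rounding errors, or run numerical experiments. The lower bounds are proved for deterministic methods only. We do not know whether the logarithm in the second term of (1.2) is necessary.

## Appendix. The proof of Lemma 4.4.

Use $x_i^*$ as the reference points. Write $g^*=u^*/\lambda^*$ and $r^*=\tau/\lambda^*\asymp\ell$, so that the reference center is $c^*=x^*-r^*u^*$. Let $\varphi(t)=\theta^3e^{-2t/5}$. We prove by induction over the update times that every iterate satisfies

$$
\|y^k\|\le\ell\,\varphi(t_k).\tag{A.1}
$$

This holds at time $0$, where also $V^0\lesssim\theta^8$.

Let $T>0$ be an update time. Suppose that the run has not stopped before $T$ and that (A.1) holds for all earlier iterates. In what follows $t<T$, $\varphi=\varphi(t)$, and $k$ is the current index of the ellipsoid under discussion. No implied constant depends on $T$.

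*Step 1: First-order estimates.* Since $h<4$, (A.1) and (4.3) give

$$\|y^k\|\lesssim\ell\varphi,\qquad\|c^k-c^*\|\lesssim\ell\varphi .$$

Also $\|\nabla q(x^k)-g^*\|\lesssim\varphi/\ell$ and $\|g^*\|\asymp1/\ell$. For large $C_0$, it follows that $\|\nabla q(x^k)\|\asymp1/\ell$. By (4.5), the unit normal $\nu=\nabla q(x^k)/\|\nabla q(x^k)\|$ satisfies $\|\nu-u^*\|\lesssim\varphi$.

Expanding $q(x^*)=0$ about $x^k$ turns the tangent rule into

$$
r^k=\nu^T(x^*-c^k)+\frac{\|y^k\|_A^2}{2\|\nabla q(x^k)\|}.\tag{A.2}
$$

Hence $|r^k-r^*|\lesssim\ell\varphi$, and in particular $r^k>0$.

Next, $c_2^*-c_1^*=(\delta+r_1^*+r_2^*)w^*$. The coefficient is $\gtrsim1$, because one $\ell_i$ equals $1$ and $\delta\ge-\theta^3$. Therefore $w(t)$ is well defined, and (4.5) gives

$$
\|w-w^*\|\lesssim\sum_i\|c_i-c_i^*\|\lesssim\varphi .\tag{A.3}
$$

It follows that $\|v-x^*\|\lesssim\ell\varphi$.

*Step 2: An error in the radius has only a cubic effect.* By (A.2),

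$$
\nu^T(v-x^*)=\frac{\|y^k\|_A^2}{2\|\nabla q(x^k)\|}-\frac{r^k}2\|\nu-u\|^2 .
$$

Both terms are $\lesssim\ell\varphi^2$, and so is $|(u-\nu)^T(v-x^*)|$. Thus $|u^T(v-x^*)|\lesssim\ell\varphi^2$. Since $\lambda^*g=(r^k/r^*)u$, we obtain

$$
\lambda^*(g-g^*)^T(v-x^*)=(u-u^*)^T(v-x^*)+\Big(\frac{r^k}{r^*}-1\Big)u^T(v-x^*),\tag{A.4}
$$

where the last term is $\lesssim\ell\varphi^3$ in absolute value.

*Step 3: The total energy.* We have $v_2-v_1=\sigma w$, where $\sigma=\|c_2-c_1\|-r_1-r_2$. Step 1 gives $|\sigma-\delta|\lesssim\varphi$. By (3.2),

$$
\sum_i(u_i-u_i^*)^T(v_i-x_i^*)=-(w-w^*)^T(\sigma w-\delta w^*)=-\frac{\sigma+\delta}2\|w-w^*\|^2 .
$$

The test at the current iterates has failed, so Lemma 3.4 gives $-\delta\lesssim\varphi^2$. Hence $-(\sigma+\delta)\lesssim\varphi$, and the displayed sum is $\lesssim\varphi^3$.

Now add (A.4) for the two ellipsoids and integrate against $e^t$. For all $T'\le T$,

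$$
\sum_i\lambda_i^*S_i(T')\lesssim\theta^8+\int_0^\infty\theta^9e^{-t/5}\,dt\lesssim\theta^8 .
$$

Both terms on the left are nonnegative by Lemma 4.1. The same lemma then yields

$$
\ell V^k\lesssim\theta^8e^{-t_k}\qquad\text{whenever }t_k\le T.\tag{A.5}
$$

*Step 4: Each ellipsoid on its own scale.* If one ellipsoid is much smaller than the other, (A.5) alone does not give (A.1) for it. However, (A.5), (4.2), and $\ell\le1$ give $\|c^k-c^*\|\lesssim\theta^4e^{-t_k/2}$ for both ellipsoids. The first inequality in (A.3) then gives

$$\|w(t)-w^*\|\lesssim\theta^4e^{-t/2}.$$

Insert this and $\|v-x^*\|\lesssim\ell\varphi$ into (A.4), and divide by $\lambda^*\asymp\ell$. For each ellipsoid separately,

$$
(g-g^*)^T(v-x^*)\lesssim\theta^4e^{-t/2}\varphi+\varphi^3\lesssim\theta^7e^{-9t/10}.
$$

By (4.1),

$$
V^k\lesssim\theta^7e^{-9t_k/10}\qquad\text{whenever }t_k\le T.\tag{A.6}
$$

Finally, let $t_k=T$. Iterating the first inequality in (4.2), with $\rho=e^{-h/2}$, we get

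$$
\|y^k\|\le\rho^k\|y^0\|+\sum_{l=1}^k\rho^{k-l}\sqrt{\gamma V^l}
\lesssim\ell\,\theta^{7/2}e^{-9t_k/20}\sum_{l\ge0}e^{-lh/20}
\lesssim\theta^{1/2}\ell\,\varphi(t_k).
$$

For large $C_0$, the factor $\theta^{1/2}$ cancels the implied power of $\kappa$. This proves (A.1) at time $T$ and completes the induction. Inequalities (A.5) and (A.6) give the two bounds of the lemma. □
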